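\documentclass[12pt]{article}
\usepackage{amsmath, amssymb}
\usepackage{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\pf}{\noindent{\it Proof.} }

\begin{document}

\title{\bf On the long-run predictive distributions of the Poisson gamma state space models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the Poisson-gamma state space (PGSS) model with a constant discount factor, the $t$-step ahead predictive distribution is known to degenerate at zero as $t\to\infty$. We give an asymptotic expansion of this distribution to all orders, in total variation and uniformly in the prior shape parameter. The leading term is a P\'olya--Aeppli distribution, and the error after $N$ corrections has the exact order $(\log t/t)^{N+1}$. The expansion yields the rate of degeneration, the asymptotics of each predictive probability, and the horizon at which a predictive quantile becomes zero. We also obtain explicit bounds at every finite horizon. For discount factors that depend arbitrarily on time and on past data, we give a necessary and sufficient condition for degeneration.
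\end{abstract}

\section{Introduction}

The Poisson-gamma state space (PGSS) model describes counts $y_1,y_2,\dots$ through a latent rate that receives beta-distributed shocks \citep{bather,smith,harvey}. Starting from $\theta_0\sim\mathrm{Gamma}(a_0,b_0)$, with shape $a_0$ and rate $b_0$, it is defined by
\begin{equation}\label{eq:model}
\begin{split}
y_t|\theta_t&\sim\mathrm{Poisson}(\theta_t),\\
\theta_t&=\theta_{t-1}\eta_t/\gamma_t,\qquad \eta_t\sim\mathrm{Beta}(\gamma_ta_{t-1},(1-\gamma_t)a_{t-1}),
\end{split}
\end{equation}
where $a_t=\gamma_ta_{t-1}+y_t$. The discount factor $\gamma_t\in(0,1)$ is usually a constant $\gamma$. Its exact filter has made the model useful for mortgage defaults \citep{aktekin} and network traffic \citep{chen}. In the latter study, $\gamma_t$ depends on past counts.

The long-run behavior of the model is degenerate. For a class of non-negative models of this kind, \cite{grunwald} showed that almost all sample paths converge to a constant. \cite{irie} analyzed the $t$-step ahead predictive distribution $p(y_t)$ for constant $\gamma$. They proved that its mean is $a_0/b_0$, that its variance diverges and, as their main result, that $\PP[y_t=0]\to1$. These results give neither the speed of degeneration nor the shape of $p(y_t)$.

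We improve them in three ways. First, for any deterministic discount factors and any $t$, we bound $\PP[y_t=0]$ explicitly and determine, up to absolute constants, the worst-case error of a closed-form approximation to $p(y_t)$ (Proposition~\ref{prp:finite}). Second, for constant $\gamma$, we expand the whole distribution $p(y_t)$ to all orders in total variation, uniformly in $a_0>0$ (Proposition~\ref{prp:main}). This is our main result. For fixed $a_0$, its first terms give
\begin{equation}\label{eq:rate}
\PP[y_t>0]=\frac{2\gamma a_0}{(1-\gamma)^2b_0\,t}\left\{1+\frac{1+\gamma}{3(1-\gamma)}\,\frac{\log t}{t}+O\left(\frac1t\right)\right\}.
\end{equation}
Uniformity matters because the predictive median reaches zero when $t$ is of order $a_0/b_0$, a range that limits with fixed $a_0$ do not describe. Third, we characterize the data-dependent discount factors under which $\PP[y_t=0]\to1$ (Proposition~\ref{prp:adapt}). For deterministic discount factors, degeneration turns out to be equivalent to divergence of the variance.

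The closest related theory is that of critical branching processes. Lemma~1 of \cite{irie} is a branching property, and for deterministic discount factors $a_t$ is a branching process with continuous states in the sense of \cite{jirina}. The leading term of (\ref{eq:rate}) is thus an analogue of Kolmogorov's estimate; see \cite{kesten}, who also prove local limit theorems. For Galton--Watson processes, \cite{pekoz} bound the total variation error of a geometric approximation. In varying environments, \cite{kersting} gives criteria for extinction, \cite{cardona} give Wasserstein rates, and \cite{xia} prove a local limit theorem using $\ell^1$ norms of generating functions. These works concern the leading approximation. Expansions to all orders are classical for the iterates of a single map at a given point, by way of Abel's equation \citep{szekeres}, and we borrow that method. Our contribution is to carry it out for all probabilities simultaneously, for maps that change with time, and uniformly in the initial state. We are not aware of an earlier expansion of this kind.

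Section~2 fixes notation and collects tools. Sections~3, 4 and 5 prove the three propositions in turn.

\section{Preliminary results}

\subsection{The PGSS models}

In (\ref{eq:model}), the law of $y_t$ is conditional on $(\theta_{0:t},y_{1:(t-1)})$, and that of $\eta_t$ on $(\theta_{0:(t-1)},y_{1:(t-1)})$. If $\gamma_t$ is any function of $y_{1:(t-1)}$, the usual conjugate calculation \citep{harvey,chen} gives
\begin{equation}\label{eq:filter}
\theta_t|y_{1:(t-1)}\sim\mathrm{Gamma}(\gamma_ta_{t-1},\gamma_tb_{t-1}),\qquad \theta_t|y_{1:t}\sim\mathrm{Gamma}(a_t,b_t),
\end{equation}
where $b_t=\gamma_tb_{t-1}+1$. Write $\mu=a_0/b_0$. Put $\gamma_0=0$, $r_0=1/b_0$ and $r_k=1/(\gamma_kb_{k-1})$ for $k\ge1$, and define
\[
c_k=\frac{(1-\gamma_k)r_k}{2},\qquad d_k=\frac{(1-\gamma_k^2)r_k^2}{12},\qquad C_t=\sum_{k=0}^tc_k,\qquad M_t=1+C_t.
\]
Since $2c_k=1/(b_k-1)-1/b_{k-1}$ for $k\ge1$, we have
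\begin{equation}\label{eq:C}
2C_t=\frac1{b_t}+\sum_{k=1}^t\frac1{b_k(b_k-1)}.
\end{equation}
Until Section~5 the discount factors are deterministic, so these coefficients do not depend on $a_0$.

\subsection{Known results}

Let $\mathcal A$ be the Banach algebra of real power series in $s$ with absolutely summable coefficients, and let $\|\cdot\|$ be the sum of their absolute values. For two probability generating functions (p.g.f.s), $\|\varphi-\pi\|$ is twice the total variation distance. We regard elements of $\mathcal A$ as functions of
\[
u=1/(1-s)\in[1,\infty).
\]
Arguments always refer to $u$, while coefficients and norms refer to $s$. Thus the constant term of $S\in\mathcal A$ is $S(1)$.

The geometric distribution on $\{1,2,\dots\}$ with mean $M$ has p.g.f.\ $G_M=s/\{M-(M-1)s\}$, and $1/(u+x)=(1-G_{1+x})/(1+x)$ for $x\ge0$. Hence, for any finite measure $\sigma$ on $[0,\infty)$,
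\begin{equation}\label{eq:norm}
S=\int\frac{\sigma(dx)}{u+x}\qquad\mbox{implies}\qquad\|S\|=2S(1).
\end{equation}

For a bounded random variable $W\ge0$, let $f_W(u)=1/\E[(u+W)^{-1}]$, and let $\mathcal H$ be the class of all such functions. Part (i) below is the Nevanlinna representation, and part (ii) is the existence of Muraki's monotone convolution; see \cite{franz}. We include a short proof.

\begin{lem}\label{lem:harm}
Let $W\in[0,r]$ have mean $c$ and variance $d$.

(i) $f_W(u)=u+c-\int(u+x)^{-1}\sigma(dx)$ for a measure $\sigma$ on $[0,r]$ of mass $d$.

(ii) For any bounded $W'\ge0$, there is a bounded $X\ge0$ with $f_X=f_{W'}\circ f_W$ and $\E[X]=\E[W']+c$.

(iii) If $c>0$, then $f_W(u)\ge u+cu/(u+d/c)$.
\end{lem}

\pf Let $T$ be multiplication by $W$ on $L^2$, and let $T'$ be its compression to the functions of mean zero, so that $0\le T'\le r$. For $v\ge0$, put $T_v=T+v\langle1,\cdot\rangle1$. The Schur complement formula gives
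\[
\langle1,(u+T_v)^{-1}1\rangle^{-1}=u+v+c-\langle W-c,(u+T')^{-1}(W-c)\rangle.
\]
At $v=0$ the left side is $f_W(u)$, and (i) follows from the spectral theorem for $T'$. The right side therefore equals $f_W(u)+v$. The spectral measure $\nu_v$ of $T_v$ at the vector $1$ is a probability measure on $[0,r+v]$ with mean $c+v$, and $\int(u+x)^{-1}\nu_v(dx)=1/\{f_W(u)+v\}$. Its moments are polynomials in $v$, so it is a measurable kernel. Drawing $X$ from $\nu_{W'}$ proves (ii).

By the Cauchy--Schwarz inequality,
\[
1-\frac{u}{f_W(u)}=\E\left[\frac{W}{u+W}\right]\ge\frac{c^2}{\E[W(u+W)]}=\frac{c}{u+c+d/c},
\]
which rearranges to (iii). $\square$

\medskip
If $U,V\in\mathcal H$ and $x\ge0$, the lemma shows that $U-V\in\mathcal A$ and $U+x\in\mathcal H$. By (\ref{eq:norm}), $\|1/U\|=2/U(1)\le2$. It follows that
\begin{equation}\label{eq:lip}
\left\|\frac1{U+x}-\frac1{V+x}\right\|\le\frac{4\|U-V\|}{\{U(1)+x\}\{V(1)+x\}},\qquad\left\|\log\frac UV\right\|\le4\|U-V\|,
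\end{equation}
where the second bound comes from integrating the first over $x>0$.

The next lemma provides the uniformity in $a_0$. Its proof combines the expansion method of \cite{kerstan} with a standard bound from Charlier polynomials \citep[see][]{zacharovas}.

\begin{lem}\label{lem:exp}
Let $\mu>0$, $M\ge1$, $g=1/(u+M-1)$ and $\Pi(J)=\exp(-\mu g-\mu g^2J)$. If $\|J\|,\|J'\|\le M/4$, then
\[
\|\Pi(J)-\Pi(J')\|\le8\min(1,\mu/M)\,\|J-J'\|/M.
\]
\end{lem}

\pf Put $\lambda=\mu/M$ and $G=G_M$. Since $g=(1-G)/M$,
\[
\Pi(J)=\sum_{n\ge0}(-J/M)^nZ_n,\qquad Z_n=\frac{\lambda^n}{n!}(1-G)^{2n}e^{-\lambda(1-G)}.
\]
Let $p_\lambda(i)$ be the Poisson probabilities. The coefficients of $(1-s)^je^{-\lambda(1-s)}$ are $(-\partial_\lambda)^jp_\lambda(i)$. Differentiate the identity
\[
\sum_ip_{\lambda+x}(i)p_{\lambda+x'}(i)/p_\lambda(i)=e^{xx'/\lambda}
\]
$j$ times in each of $x$ and $x'$ at zero. This gives $\sum_i\{\partial_\lambda^jp_\lambda(i)\}^2/p_\lambda(i)=j!/\lambda^j$, so $\|(1-s)^je^{-\lambda(1-s)}\|\le(j!/\lambda^j)^{1/2}$ by the Cauchy--Schwarz inequality. Substituting $G$ for $s$ does not increase the norm. Hence $\|Z_n\|\le\binom{2n}{n}^{1/2}\le2^n$, and also $\|Z_n\|\le(4\lambda/n)\|Z_{n-1}\|\le2^{n+1}\lambda/n$ for $n\ge1$. Finally,
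\[
\|\Pi(J)-\Pi(J')\|\le\frac{\|J-J'\|}{M}\sum_{n\ge1}n4^{1-n}\|Z_n\|,
\]
and the two bounds show that the sum is at most $8$ and at most $8\lambda$. $\square$

\section{Predictive distribution at a finite horizon}

Let $B_k\sim\mathrm{Beta}(1-\gamma_k,1+\gamma_k)$ for $k\ge0$. Then $r_kB_k$ has mean $c_k$ and variance $d_k$. Define
\[
f_k=f_{r_kB_k},\qquad F_t=f_0\circ f_1\circ\cdots\circ f_t,\qquad g_t=\frac1{u+C_t},
\]
and put $H_t=F_t(1)$ and $\rho_t=M_t/H_t-1$. Let $\varphi_t=\E[s^{y_t}]$. The first identity below recasts the recurrence of \cite{irie} in terms of the class $\mathcal H$.

\begin{lem}\label{lem:pgf}
For $t\ge1$, we have $\varphi_t=\exp(-\mu/F_t)$. Moreover, $1/F_t=g_t+g_t^2J_t$ for some $J_t\in\mathcal A$ with $\|J_t\|=2M_t\rho_t$.
\end{lem}

\pf For $k\ge1$ and $x>0$, we have
\begin{equation}\label{eq:euler}
(1+x)^{\gamma_k}-1=\gamma_kx\,\E[(1+xB_k)^{-1}].
\end{equation}
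Indeed, $\E[B_k^n]=(1-\gamma_k)\cdots(n-\gamma_k)/(n+1)!$, so the Taylor series agree, and both sides are analytic on $(-1,\infty)$. At $x=r_k/u$, this reads $(1+r_k/u)^{\gamma_k}=1+1/\{b_{k-1}f_k(u)\}$. Raising it to the power $-a_{k-1}$ and using (\ref{eq:filter}), we get
\begin{equation}\label{eq:step}
\E[e^{-\theta_k/u}|y_{1:(k-1)}]=\E[e^{-\theta_{k-1}/f_k(u)}|y_{1:(k-1)}].
\end{equation}
As $B_0$ is uniform, $1/f_0(u)=b_0\log(1+r_0/u)$ and $\E[e^{-\theta_0/u}]=e^{-\mu/f_0(u)}$. Since $\varphi_t=\E[e^{-\theta_t/u}]$, iterating (\ref{eq:step}) proves the first claim.

By Lemma~\ref{lem:harm}~(ii), $F_t=f_X$ for a bounded $X\ge0$ with mean $C_t$. Taking expectations in
\[
\frac1{u+X}=g_t-g_t^2(X-C_t)+g_t^2\,\frac{(X-C_t)^2}{u+X}
\]
gives the second claim with $J_t=\E[(X-C_t)^2/(u+X)]$. At $u=1$ we find $J_t(1)=M_t\rho_t$, and (\ref{eq:norm}) gives the norm. $\square$

\medskip
The function $\pi_t=\exp(-\mu g_t)$ is the p.g.f.\ of a P\'olya--Aeppli distribution, that is, of a sum of $\mathrm{Poisson}(\mu/M_t)$ independent geometric variables with mean $M_t$. As $s\uparrow1$, $g_t^2J_t$ is of order $(1-s)^3$. Hence $\varphi_t$ and $\pi_t$ have the same mean and variance, and
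\begin{equation}\label{eq:var}
\E[y_t]=\mu,\qquad\Var[y_t]=\mu(1+2C_t).
\end{equation}

\begin{prp}\label{prp:finite}
Take any deterministic discount factors, $b_0>0$ and $t\ge1$, and let $K_t=\max_{0\le k\le t}(d_k/c_k)(1+c_k/2)$. Then
\[
\PP[y_t=0]=e^{-\mu/H_t},\qquad0\le M_t-H_t\le K_t\log H_t\le K_t\log M_t,
\]
and
\[
\tfrac15\min(1,\rho_t)\le\sup_{a_0>0}\tfrac12\|\varphi_t-\pi_t\|\le8\rho_t.
\]
If $\gamma_t\equiv\gamma$ and $b_0\ge1/(1-\gamma)$, then $\frac12\|\varphi_t-\pi_t\|\le2(1-\gamma)$ for all $t$ and $a_0$.
\end{prp}

\pf The first identity is Lemma~\ref{lem:pgf} at $u=1$. Let $u_t=1$ and $u_{k-1}=f_k(u_k)$ for $k=t,\dots,0$, so that $u_{-1}=H_t$. By Lemma~\ref{lem:harm}, $x_k=u_{k-1}/u_k-1$ lies in $[0,c_k]$ and
\[
0\le c_k-(u_{k-1}-u_k)\le(d_k/c_k)x_k\le K_t\log(u_{k-1}/u_k).
\]
The last step uses $x\le(1+x/2)\log(1+x)$ for $x\ge0$. Summing over $k$ gives the bounds on $M_t-H_t$.

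The upper bound $8\rho_t$ is trivial if $\rho_t>1/8$, and otherwise follows from Lemma~\ref{lem:exp} with $J=J_t$ and $J'=0$. For the lower bound, choose $\mu=M_t$. The two probabilities of zero then differ by $e^{-1}(1-e^{-\rho_t})\ge\min(1,\rho_t)/5$.

In the last claim we may assume $\gamma\ge1/2$. Since $b_k\ge1/(1-\gamma)$ for all $k$, we have $c_k\le1/4$ and $d_k/c_k=(1+\gamma_k)r_k/6\le(1-\gamma)/2$. Thus $K_t\le9(1-\gamma)/16$, and $8\rho_t\le8K_t(\log H_t)/H_t\le8K_t/e\le2(1-\gamma)$. $\square$

\section{Expansion in total variation}

In this section $\gamma_t=\gamma$ for all $t\ge1$. With $b^*=1/(1-\gamma)$, we have $b_k-b^*=\gamma^k(b_0-b^*)$. Therefore $r_k$, $c_k$ and $d_k$ differ by $O(\gamma^k)$ from
\[
r=\frac{1-\gamma}{\gamma},\qquad c=\frac{(1-\gamma)^2}{2\gamma},\qquad d=\kappa c,\qquad\mbox{where}\quad\kappa=\frac{1-\gamma^2}{6\gamma}.
\]
Unless stated otherwise, implied constants depend only on $b_0$, $\gamma$ and the order of the expansion. For elements of $\mathcal A$, the symbol $O(\cdot)$ refers to the norm.

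Let $f=f_{rB_1}$, and let $V_n$ be its $n$th iterate, with $V_0=u$. Put $U_{k,t}=f_{k+1}\circ\cdots\circ f_t$, with $U_{t,t}=u$ and $U_{-1,t}=F_t$. All these functions belong to $\mathcal H$. By Lemma~\ref{lem:harm}~(iii), there is an $\varepsilon>0$ such that
\begin{equation}\label{eq:growth}
V_n(1)\ge1+\varepsilon n,\qquad U_{k,t}(1)\ge1+\varepsilon(t-k).
\end{equation}
Together with Lemma~\ref{lem:pgf} and Proposition~\ref{prp:finite}, this gives
\begin{equation}\label{eq:apriori}
M_t=ct+O(1),\qquad g_t=O(1/t),\qquad J_t=O(\log t).
\end{equation}

\subsection{Recurrence relation of the coefficients}

We first construct changes of variable under which each $f_k$ is nearly a translation by $c_k$.

\begin{lem}\label{lem:abel}
There are constants $\alpha_j^*$ and $\alpha_{k,j}=\alpha_j^*+O(\gamma^k)$, for $j\ge1$ and $k\ge-1$, with the following property. For each $N\ge1$, the functions
\[
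A^*(v)=v+\kappa\log v+\sum_{j=1}^N\frac{\alpha_j^*}{v^j},\qquad A_k(v)=v+\kappa\log v+\sum_{j=1}^N\frac{\alpha_{k,j}}{v^j}
\]
satisfy
\[
\|A^*(f(V))-A^*(V)-c\|+\|A_{k-1}(f_k(V))-A_k(V)-c_k\|=O(V(1)^{-N-1}),
\]
uniformly in $k\ge0$ and in $V\in\mathcal H$ with $V(1)$ sufficiently large.
\end{lem}

\pf By (\ref{eq:euler}), $f_k(v)=v\phi(r_k/v)$ for $k\ge1$, where $\phi(x)=\gamma x/\{(1+x)^\gamma-1\}$ is analytic at zero and $\phi(0)=1$. The same holds for $k=0$ with $x/\log(1+x)$ in place of $\phi$. By Lemma~\ref{lem:harm}~(i), $f_k(v)=v+c_k-d_k/v+\cdots$. For a formal series $A(v)=v+\kappa\log v+\sum_{j\ge1}\alpha_jv^{-j}$, we can therefore write
\[
A(f_k(v))-A(v)-c_k=\sum_{j\ge1}Q_{k,j}(\alpha_1,\dots,\alpha_{j-1})\,v^{-j}.
\]
Here $Q_{k,j}$ is affine, $Q_{k,1}=\kappa c_k-d_k$, and the coefficient of $\alpha_{j-1}$ in $Q_{k,j}$ is $-(j-1)c_k$. For $k\ge1$, the coefficients of $Q_{k,j}$ are fixed polynomials in $r_k$. Let $Q_j^*$ be the same function with $r$ in place of $r_k$.

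We have $Q_1^*=0$, and the equations $Q_j^*(\alpha_1^*,\dots,\alpha_{j-1}^*)=0$ for $j\ge2$ determine $\alpha_1^*,\alpha_2^*,\dots$ successively. By induction on $j$, define
\[
\alpha_{k,j}=\alpha_j^*-\sum_{i>k}Q_{i,j}(\alpha_{i-1,1},\dots,\alpha_{i-1,j-1}).
\]
The induction hypothesis shows that the $i$th summand differs from $Q_j^*(\alpha_1^*,\dots,\alpha_{j-1}^*)=0$ by $O(\gamma^i)$. Hence the series converges and $\alpha_{k,j}=\alpha_j^*+O(\gamma^k)$.

By construction, $A_{k-1}(f_k(v))-A_k(v)-c_k$ has no terms of degree at most $N$ in $1/v$. Since the $r_k$ and the $\alpha_{k,j}$ with $j\le N$ are bounded, it is analytic and bounded in a disc around $1/v=0$, with radius and bound independent of $k$. Cauchy's estimates allow us to substitute the element $1/V$ of $\mathcal A$, whose norm is $2/V(1)$, and give the stated bound. The argument for $A^*$ is the same. $\square$

\subsection{Special case: $b_0=b^*$}

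If $b_0=b^*$, then $F_t=f_0\circ V_t$, so the problem concerns the iterates of one map. These iterates define the only non-elementary function in our expansion.

\begin{lem}\label{lem:special}
The limit
\[
h=\lim_{n\to\infty}\{V_n-u-nc+\kappa\log(V_n/u)\}
\]
exists in $\mathcal A$ and depends only on $\gamma$. For every $N\ge1$,
\[
A^*(V_n)=nc+u+\kappa\log u+h+O(n^{-N}).
\]
\end{lem}

\pf By Lemma~\ref{lem:harm} and (\ref{eq:lip}), $A^*(V_n)-nc-u-\kappa\log u$ belongs to $\mathcal A$. By Lemma~\ref{lem:abel} and (\ref{eq:growth}), its increments in $n$ are $O(n^{-N-1})$. It therefore converges, with error $O(n^{-N})$. Since $\|1/V_n\|\to0$, the terms $\alpha_j^*V_n^{-j}$ do not affect the limit. $\square$

\subsection{Extension to general $b_0$}

Write $\alpha_j=\alpha_{-1,j}$. These constants depend only on $(b_0,\gamma)$.

\begin{lem}\label{lem:general}
For any $b_0>0$ and $N\ge1$,
\[
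u+C_t-F_t=\kappa\log(F_t/u)-h+\sum_{j=1}^N\alpha_jF_t^{-j}+O(t^{-N}).
\]
\end{lem}

\pf Let $m=\lfloor t/2\rfloor$. Apply Lemma~\ref{lem:abel} with $V=U_{k,t}$ and sum over $k=0,\dots,m$. By (\ref{eq:growth}), each error is $O(t^{-N-1})$, so
\begin{equation}\label{eq:half}
A_{-1}(F_t)=A_m(U_{m,t})+C_m+O(t^{-N}).
\end{equation}

We next compare $U_{m,t}$ with $V_{t-m}$. Let $\sigma$ be the measure of Lemma~\ref{lem:harm}~(i) for $f$. For $k\ge1$ and $\tau=r_k/r=1+O(\gamma^k)$,
\[
f_k(v)=\tau f(v/\tau)=v+\tau c-\tau^2\int\frac{\sigma(dx)}{v+\tau x}.
\]
By (\ref{eq:lip}), uniformly in $U,V\in\mathcal H$,
\[
\|f_k(U)-f(U)\|=O(\gamma^k),\qquad\|f(U)-f(V)\|\le\left\{1+\frac{4d}{U(1)V(1)}\right\}\|U-V\|.
\]
Hence $\delta_k=\|U_{k,t}-V_{t-k}\|$ satisfies $\delta_t=0$ and
\[
\delta_{k-1}\le\left[1+\frac{4d}{\{1+\varepsilon(t-k)\}^2}\right]\delta_k+O(\gamma^k),\qquad1\le k\le t.
\]
The product of the factors in square brackets is bounded, so $\delta_m=O(\gamma^m)$. Using (\ref{eq:lip}) again, with $\|1/U\|\le2$ and $\alpha_{m,j}=\alpha_j^*+O(\gamma^m)$, we obtain
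\[
A_m(U_{m,t})=A^*(V_{t-m})+O(\gamma^m).
\]
Insert this and Lemma~\ref{lem:special} into (\ref{eq:half}). Since $C_m+(t-m)c=C_t+O(\gamma^m)$, we get $A_{-1}(F_t)=C_t+u+\kappa\log u+h+O(t^{-N})$, which is the claim. $\square$

\medskip
To solve this relation for $F_t$, define polynomials $P_1,P_2,\dots$ by requiring that the formal series $Y=\sum_{j\ge1}P_j(x)z^{j-1}$ satisfy
\begin{equation}\label{eq:poly}
Y=(1+zY)\Big\{x-\kappa\log(1+zY)+\sum_{j\ge1}\alpha_jz^j(1+zY)^j\Big\}.
\end{equation}
Thus $P_1(x)=x$ and $P_2(x)=x^2-\kappa x+\alpha_1$. Comparing coefficients of $z^j$ shows inductively that $P_{j+1}-xP_j$ is determined by $P_1,\dots,P_j$ and has degree at most $j$. So $P_j$ is monic of degree $j$. Finally, put
\[
\Lambda_t=\kappa\log(1+C_t/u)-h=\kappa\log M_t+\kappa\log(1-C_ts/M_t)-h.
\]
The second expression shows that $\Lambda_t=O(\log t)$.

\begin{prp}\label{prp:main}
Fix $\gamma\in(0,1)$, $b_0>0$ and an integer $N\ge0$, and let
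\[
\varphi_{t,N}=\exp\Big[-\frac{a_0}{b_0}\Big\{g_t+\sum_{j=1}^NP_j(\Lambda_t)\,g_t^{j+1}\Big\}\Big].
\]
There are constants $L$ and $t_0$ such that, for all $t\ge t_0$ and all $a_0>0$,
\[
\|\varphi_t-\varphi_{t,N}\|\le L\min\left(1,\frac{a_0}{t}\right)\left(\frac{\log t}{t}\right)^{N+1}.
\]
The order is exact: $\sup_{a_0>0}\|\varphi_t-\varphi_{t,N}\|\ge L^{-1}(\log t/t)^{N+1}$ for $t\ge t_0$.
\end{prp}

\pf We drop the subscript $t$ from $g$, $J$, $\Lambda$ and $M$, and put $Y_N=\sum_{j=1}^NP_j(\Lambda)g^{j-1}$. Both $J$ and $Y_N$ are $O(\log t)$. We claim that
\begin{equation}\label{eq:J}
J-Y_N=O\big(t^{-N}(\log t)^{N+1}\big).
\end{equation}
For $N=0$ this is (\ref{eq:apriori}), so let $N\ge1$. From $1/F_t=g(1+gJ)$, we have
\[
u+C_t-F_t=\frac{J}{1+gJ},\qquad\log\frac{F_t}{u}=\log\left(1+\frac{C_t}{u}\right)-\log(1+gJ).
\]
Since $\|gJ\|\to0$, Lemma~\ref{lem:general} becomes $J=\Psi(J)+O(t^{-N})$, where
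\[
\Psi(Y)=(1+gY)\Big\{\Lambda-\kappa\log(1+gY)+\sum_{j=1}^N\alpha_jg^j(1+gY)^j\Big\}.
\]
On a ball of radius $O(\log t)$ around zero in $\mathcal A$, the map $\Psi$ has Lipschitz constant $O(\|g\|(1+\|\Lambda\|))=O(\log t/t)$.

To estimate $\Psi(Y_N)-Y_N$, replace $(\Lambda,g)$ by scalar variables $(x,z)$ for the moment. As $\deg P_j=j$, the product $zY_N$ is a polynomial in $(z,zx)$ without constant term. Thus $z\{\Psi(Y_N)-Y_N\}$ is a power series in $(z,zx)$ that converges near the origin and does not depend on $t$. By (\ref{eq:poly}), all its terms have total degree at least $N+1$. After division by $z$, a term of total degree $n+1$ is a multiple of $z^nx^i$ with $i\le n+1$. Substituting $g$ and $\Lambda$ back and summing over $n\ge N$ gives
\[
\Psi(Y_N)-Y_N=O\big(t^{-N}(\log t)^{N+1}\big).
\]
For large $t$, we therefore have $\|J-Y_N\|\le\frac12\|J-Y_N\|+O(t^{-N}(\log t)^{N+1})$, which proves (\ref{eq:J}).

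Neither $J$ nor $Y_N$ depends on $a_0$, and both have norm at most $M/4$ for large $t$. Since $\varphi_t=\Pi(J)$ and $\varphi_{t,N}=\Pi(Y_N)$, Lemma~\ref{lem:exp} and (\ref{eq:J}) give the upper bound.

For the lower bound, take $\mu=M$. The constant terms of $\varphi_t$ and $\varphi_{t,N}$ are then $\exp\{-1-J(1)/M\}$ and $\exp\{-1-Y_N(1)/M\}$. By (\ref{eq:J}) at order $N+1$, and because $P_{N+1}$ is monic, $J(1)-Y_N(1)\sim(\kappa\log t)^{N+1}/M^N$. The constant terms thus differ by $\{1+o(1)\}e^{-1}\{\kappa\log t/(ct)\}^{N+1}$ in absolute value. $\square$

\medskip
The following consequences concern individual probabilities and quantiles. Let $h_y$ be the coefficient of $s^y$ in $h$, so that $\sum_y|h_y|<\infty$.

\begin{cor}
Fix $\gamma\in(0,1)$ and $b_0>0$.

(i) For every $N\ge0$,
\[
-\frac{b_0}{a_0}\log\PP[y_t=0]=\frac1{M_t}+\sum_{j=1}^N\frac{P_j(\kappa\log M_t-h_0)}{M_t^{j+1}}+O\left(\frac{(\log t)^{N+1}}{t^{N+2}}\right).
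\]
In particular, (\ref{eq:rate}) holds for fixed $a_0$.

(ii) For fixed $a_0$ and $y\ge1$, $\ t^2\,\PP[y_t=y]\to\mu c^{-2}(1+\kappa/y+h_y)$.

(iii) Let $q\in(0,1)$ and $x=\mu/\log(1/q)$. The $q$-quantile of $y_t$ is zero exactly when $t\ge t_q$, for an integer $t_q$ satisfying
\[
t_q=\frac{2\gamma}{(1-\gamma)^2}\,x+\frac{1+\gamma}{3(1-\gamma)}\log x+O(1)\qquad\mbox{as }x\to\infty.
\]
\end{cor}

\pf (i) Evaluate Lemma~\ref{lem:pgf} and (\ref{eq:J}) at $u=1$. For (\ref{eq:rate}), take $N=1$ and use $\kappa/c=(1+\gamma)/\{3(1-\gamma)\}$.

(ii) For fixed $a_0$, Proposition~\ref{prp:main} with $N=1$ gives
\[
\varphi_t=1-\mu g_t+g_t^2(\mu^2/2-\mu\Lambda_t)+O(t^{-3}(\log t)^2).
\]
Here $g_t=(1-G_{M_t})/M_t$, and the coefficients of $s,\dots,s^y$ in $G_{M_t}$ are $\{1+o(1)\}/M_t$. The coefficient of $s^y$ in $\Lambda_t$ tends to $-\kappa/y-h_y$, and $\Lambda_t=O(\log t)$. Reading off the coefficient of $s^y$ proves the claim.

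(iii) The quantile is zero if and only if $\PP[y_t=0]\ge q$, that is, $H_t\ge x$. The sequence $H_t=F_{t-1}(f_t(1))$ is increasing, and Lemma~\ref{lem:general} at $u=1$ gives $H_t=ct-\kappa\log t+O(1)$. Hence $x=ct_q-\kappa\log t_q+O(1)$, which inverts to the stated formula. $\square$

\section{Extension to data-dependent discount factors}

Now let $\gamma_t\in(0,1)$ be an arbitrary function of $t$ and $y_{1:(t-1)}$. The branching property is lost in general, so we work with the martingale $\mu_t=a_t/b_t$. Martingale convergence is also the mechanism behind the result of \cite{grunwald}. The criterion below is of the type used for limits of likelihood ratios \citep[Chapter VII]{shiryaev}. Define
\[
\Sigma=\sum_{t\ge1}\frac1{\gamma_ta_{t-1}b_t}=\sum_{t\ge1}\frac1{\mu_{t-1}(b_t-1)b_t}.
\]

\begin{prp}\label{prp:adapt}
(i) The limit $\mu_\infty=\lim_t\mu_t$ exists almost surely, the events $\{\mu_\infty=0\}$ and $\{\Sigma=\infty\}$ agree almost surely, and $\PP[y_t=0]\to\E[e^{-\mu_\infty}]$. Hence $\PP[y_t=0]\to1$ if and only if $\Sigma=\infty$ almost surely.

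(ii) For deterministic discount factors,
\[
\PP[y_t=0]\to1\quad\Longleftrightarrow\quad\sum_tb_t^{-2}=\infty\quad\Longleftrightarrow\quad\Var[y_t]\to\infty.
\]

(iii) If all $\gamma_t$, $t\ge1$, lie in a fixed compact subset of $(0,1)$, then $t\,\PP[y_t>0]$ is bounded away from zero and infinity.
\end{prp}

\pf (i) Given $y_{1:(t-1)}$, the value of $b_t$ is known and $\mu_t-\mu_{t-1}=(y_t-\mu_{t-1})/b_t$. By (\ref{eq:filter}), $y_t$ has conditional mean $\mu_{t-1}$ and conditional variance $\mu_{t-1}b_t/(b_t-1)$, and
\begin{equation}\label{eq:zero}
\PP[y_t=0|y_{1:(t-1)}]=\left(1+\frac1{b_t-1}\right)^{-(b_t-1)\mu_{t-1}}\ge e^{-\mu_{t-1}}.
\end{equation}
Thus $\mu_t$ is a positive martingale and has a finite limit. The function $e^{-x}-1+x$ is non-negative, and is at least $x^2/2$ for $x\le0$. Apply this to $x=\mu_t-\mu_{t-1}$, keeping only the event $\{y_t=0\}$:
\[
\E[e^{-\mu_t}|y_{1:(t-1)}]-e^{-\mu_{t-1}}\ge e^{-2\mu_{t-1}}\frac{\mu_{t-1}^2}{2b_t^2}.
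\]
The expectations of the left side sum to at most one. Consequently,
\begin{equation}\label{eq:b}
\sum_tb_t^{-2}<\infty\quad\mbox{almost surely on }\{\mu_\infty>0\}.
\end{equation}
On that event, $b_t\to\infty$ and $\Sigma<\infty$.

Conversely, $\xi_t=\mu_t/\mu_{t-1}-1>-1$ is a martingale difference whose conditional variance is the $t$th term of $\Sigma$. Fix $n$, and let $I_t$ indicate that the first $t$ terms of $\Sigma$ sum to at most $n$. Then $I_t$ is a function of $y_{1:(t-1)}$ and $\sum_t\E[I_t\xi_t^2]\le n$. So $\sum_tI_t\xi_t$ and $\sum_tI_t\xi_t^2$ converge almost surely. Letting $n\to\infty$, both $\sum_t\xi_t$ and $\sum_t\xi_t^2$ converge on $\{\Sigma<\infty\}$, and there $\mu_\infty=\mu\prod_t(1+\xi_t)>0$.

The probability in (\ref{eq:zero}) tends to $e^{-\mu_\infty}$: use $b_t\to\infty$ if $\mu_\infty>0$, and the inequality if $\mu_\infty=0$. Bounded convergence completes the proof of (i).

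(ii) The second equivalence follows from (\ref{eq:C}) and (\ref{eq:var}). If $\sum_tb_t^{-2}=\infty$, then $\mu_\infty=0$ almost surely by (\ref{eq:b}). Otherwise $M_t$ is bounded, and $\PP[y_t=0]\le e^{-\mu/M_t}$ by Proposition~\ref{prp:finite}.

(iii) Here $b_k$ and $r_k$ lie in a fixed compact subset of $(0,\infty)$. By Lemma~\ref{lem:harm}, there are constants $0<c_-\le c_+$ such that $u+c_-\le f_k(u)\le u+c_+$ for all $u\ge1$, $k\ge1$ and all histories. Identity (\ref{eq:step}) remains valid, because $f_k$ is determined by $y_{1:(k-1)}$. Iterating it gives
\[
\E[e^{-\theta_0/(1+c_-t)}]\le\PP[y_t=0]\le\E[e^{-\theta_0/(1+c_+t)}].
\]
The claim follows, since $1-\E[e^{-\theta_0/v}]\sim\mu/v$ as $v\to\infty$. $\square$

\medskip
We close with two examples. Let $\gamma_t=1-(t+1)^{-p}$ with $0<p<1$. Then
\[
\sum_{0\le j<t/2}\gamma_{\lceil t/2\rceil}^{\,j}\le b_t\le\max\{b_0,(t+1)^p\},
\]
so $b_t$ is of order $t^p$. The forecasts therefore degenerate if and only if $p\le1/2$.

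\cite{chen} take $\gamma_t=\gamma+(1-\gamma)e^{-\omega a_{t-1}}$ with $\omega>0$, in order to limit discounting during runs of zeros. This rule does not prevent degeneration. On $\{\mu_\infty>0\}$, (\ref{eq:b}) gives $b_t\to\infty$, hence $a_t\to\infty$ and $\gamma_t\to\gamma<1$. But then $b_t$ is bounded, a contradiction. Thus $\mu_\infty=0$ almost surely and $\PP[y_t=0]\to1$.

\begin{thebibliography}{99}

\bibitem[Aktekin et al.(2013)]{aktekin}
Aktekin, T., R. Soyer, and F. Xu (2013). Assessment of mortgage default risk via Bayesian state space models. {\it The Annals of Applied Statistics} 7, 1450--1473.

\bibitem[Bather(1965)]{bather}
Bather, J. A. (1965). Invariant conditional distributions. {\it The Annals of Mathematical Statistics} 36, 829--846.

\bibitem[Cardona-Tob\'on et al.(2023)]{cardona}
Cardona-Tob\'on, N., A. Jaramillo, and S. Palau (2023). Rates on Yaglom's limit for Galton--Watson processes in a varying environment. arXiv:2305.11801.

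\bibitem[Chen et al.(2018)]{chen}
Chen, X., K. Irie, D. Banks, R. Haslinger, J. Thomas, and M. West (2018). Scalable Bayesian modeling, monitoring, and analysis of dynamic network flow data. {\it Journal of the American Statistical Association} 113, 519--533.

\bibitem[Franz et al.(2018)]{franz}
Franz, U., T. Hasebe, and S. Schlei{\ss}inger (2018). Monotone increment processes, classical Markov processes, and Loewner chains. arXiv:1811.02873.

\bibitem[Grunwald et al.(1997)]{grunwald}
Grunwald, G. K., K. Hamza, and R. J. Hyndman (1997). Some properties and generalizations of non-negative Bayesian time series models. {\it Journal of the Royal Statistical Society, Series B} 59, 615--626.

\bibitem[Harvey and Fernandes(1989)]{harvey}
Harvey, A. C. and C. Fernandes (1989). Time series models for count or qualitative observations. {\it Journal of Business \& Economic Statistics} 7, 407--417.

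\bibitem[Irie and Aktekin(2025)]{irie}
Irie, K. and T. Aktekin (2025). On non-stationarity of the Poisson gamma state space models. arXiv:2512.15128.

\bibitem[Ji\v{r}ina(1958)]{jirina}
Ji\v{r}ina, M. (1958). Stochastic branching processes with continuous state space. {\it Czechoslovak Mathematical Journal} 8, 292--313.

\bibitem[Kerstan(1964)]{kerstan}
Kerstan, J. (1964). Verallgemeinerung eines Satzes von Prochorow und Le Cam. {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete} 2, 173--179.

\bibitem[Kersting(2020)]{kersting}
Kersting, G. (2020). A unifying approach to branching processes in a varying environment. {\it Journal of Applied Probability} 57, 196--220.

\bibitem[Kesten et al.(1966)]{kesten}
Kesten, H., P. Ney, and F. Spitzer (1966). The Galton--Watson process with mean one and finite variance. {\it Theory of Probability and Its Applications} 11, 513--540.

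\bibitem[Pek\"oz et al.(2013)]{pekoz}
Pek\"oz, E. A., A. R\"ollin, and N. Ross (2013). Total variation error bounds for geometric approximation. {\it Bernoulli} 19, 610--632.

\bibitem[Shiryaev(1996)]{shiryaev}
Shiryaev, A. N. (1996). {\it Probability} (2nd ed.). Springer.

\bibitem[Smith and Miller(1986)]{smith}
Smith, R. L. and J. E. Miller (1986). A non-Gaussian state space model and application to prediction of records. {\it Journal of the Royal Statistical Society, Series B} 48, 79--88.

\bibitem[Szekeres(1958)]{szekeres}
Szekeres, G. (1958). Regular iteration of real and complex functions. {\it Acta Mathematica} 100, 203--258.

\bibitem[Xia and Zhang(2026)]{xia}
Xia, Z. and M. Zhang (2026). Local limit theorem for branching processes in varying environments. arXiv:2611.01455.

\bibitem[Zacharovas and Hwang(2010)]{zacharovas}
Zacharovas, V. and H.-K. Hwang (2010). A Charlier--Parseval approach to Poisson approximation and its applications. {\it Lithuanian Mathematical Journal} 50, 88--119.

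\end{thebibliography}

\end{document}
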